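# Adversarial contextual bandits via random ridge perturbation in parameter space

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual bandit algorithms are often built on an offline solver that fits a policy to weighted data. Existing $\sqrt T$ regret guarantees for such algorithms restrict how the contexts are generated. We study nonconvex parametric policies when an adaptive adversary chooses both the contexts and the losses, and the solver accepts a linear term and a ridge penalty. If the square roots of the action probabilities are Lipschitz in the parameter, as they are for softmax ReLU networks with bounded weights and inputs, we obtain $\sqrt T$ regret with polynomially many solver calls. The bound holds with high probability, adapts to the loss of the best policy, and depends on the dimension only through a Gaussian width. We also prove that the square root is the exact threshold. If the $\alpha$-th powers of the probabilities are $G$-Lipschitz, with $1/2\le\alpha\le1$, the optimal oracle-efficient regret is $G^{2/(2\alpha+1)}T^{2\alpha/(2\alpha+1)}$, up to a factor $T^{o(1)}$ and a polynomial in the dimension and the number of actions. In particular, Lipschitz probabilities force regret $T^{2/3-o(1)}$, although $T^{1/2+o(1)}$ is attainable with unlimited computation.

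## 1 Introduction

In recommendation, advertising and fraud screening, a system observes a context, chooses an action, and learns the outcome of that action alone. The contexts may come from users who react to the system, so it is hard to justify a statistical model for them. The policies are often neural networks, which can be fitted to data but cannot be enumerated. One would like to turn the ability to fit a policy offline into an online guarantee that assumes nothing about the data.

Oracle efficiency is the usual way to formalize this goal. With an oracle that only minimizes empirical cost, the goal is unattainable in general, even under full information [16]. Agarwal, Gonen and Hazan [6] showed that this obstacle disappears for Lipschitz parametric classes if the oracle also accepts a linear function of the parameter. Suggala and Netrapalli [24] then obtained $\sqrt T$ regret under full information. To our knowledge, it has remained open whether parameter perturbations can give $\sqrt T$ regret under bandit feedback. We answer this question for the oracle that accepts a linear term and a ridge penalty.

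**The bandit problem.** Let $\Theta\subset\mathbb R^d$ be a nonempty compact set in the ball of radius $R>0$ about the origin. Each $\theta\in\Theta$ defines a policy, which maps a context $x$ to a distribution $\pi_\theta(x)=\pi_\theta(\cdot|x)$ on $K\ge2$ actions.

In round $t=1,\dots,T$, an adversary who knows the past chooses a context $x_t$ and a loss vector $\ell_t\in[0,1]^K$. The learner sees $x_t$, plays $a_t$, and observes $\ell_t(a_t)$. We write
$$
L_T=\sum_{t=1}^T\ell_t(a_t),\qquad L_T(\theta)=\sum_{t=1}^T\langle\pi_\theta(x_t),\ell_t\rangle,\qquad L^*=\min_{\theta\in\Theta} L_T(\theta),\qquad \mathrm{Reg}=L_T-L^*.
$$

The learner can access the class, on the contexts seen so far, through two kinds of *queries*. It can evaluate $\pi_\theta(x)$ at any $\theta\in\Theta$. It can also submit cost vectors $\mathbf c_s\in\mathbb R^K$, a vector $b\in\mathbb R^d$ and a number $\lambda\ge0$ to an oracle, which returns a solution of
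$$
\min_{\theta\in\Theta}\ \sum_s\langle\pi_\theta(x_s),\mathbf c_s\rangle+r_{b,\lambda}(\theta),\qquad r_{b,\lambda}(\theta):=\frac\lambda2\|\theta\|^2-\langle b,\theta\rangle. \tag{1}
$$
For $\lambda>0$, this is policy training with weight decay toward $b/\lambda$. The case $\lambda=0$ is the oracle of [6, 24]. The oracle may break ties arbitrarily. A learner is *oracle-efficient* if it makes polynomially many queries.

**The importance-weighting approach.** The standard reduction explores with probability $\gamma$ and passes importance-weighted losses to a full-information learner. It has two limitations here.

- The squared Lipschitz constants of the estimated losses have mean of order $1/\gamma$. The resulting bound $\gamma T+\sqrt{T/\gamma}$ is at best $T^{2/3}$.
- Softmax policies with bounded logits need no forced exploration, but the bound then grows exponentially with the range of the logits.

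Running EXP4 [9] on a net of $\Theta$ avoids both problems, at a computational cost exponential in $d$.

**Goal and contribution.** We determine the regret of oracle-efficient learners when $\theta\mapsto\pi_\theta(a|x)^\alpha$ is $G$-Lipschitz for some $\alpha\in[1/2,1]$. Define
$$
w:=\mathbb E_{z\sim N(0,I_d)}\max_{\theta\in\Theta}\langle z,\theta\rangle\le R\sqrt d,\qquad W:=w+R\sqrt{2\log(4T)}.
$$

a) For $\alpha=1/2$, we obtain with probability $1-\delta$
$$
\mathrm{Reg}=O\big(\sqrt{K\Gamma L^*}+K\Gamma\big),\qquad \Gamma\asymp G^2W^2+\log(T/\delta)
$$
(Corollary 2.5). We assume no convexity, differentiability or realizability, and nothing about the contexts. A variant has expected regret $O(GW\sqrt{KT}+K)$ against each fixed policy, using at most $K+1$ oracle calls per round on average (Theorem 4.1).

b) For general $\alpha$, we obtain the rate $(GW)^{2/(2\alpha+1)}(KT)^{2\alpha/(2\alpha+1)}$ (Corollary 2.6). No oracle-efficient learner can improve this dependence on $G$ and $T$ by a polynomial factor, even with three actions and $d=T^{o(1)}$ (Theorem 3.3).

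The upper bounds rest on making the ridge coefficient random. This makes every action probability of the perturbed leader multiplicatively stable, as it is under exponential weights. The lower bound constructs almost $\epsilon^{-2}$ sets at mutual distance $\epsilon$, each of which hides all later ones from the oracle.

### 1.1 Related works

**Oracle-efficient contextual bandits.** For i.i.d. data, $\sqrt T$ regret is attainable with a cost-minimization oracle [4]. For adversarial losses, the works [22, 25, 26] obtained rates $T^{3/4}$ and $T^{2/3}$, assuming that the contexts are i.i.d. or known in advance, or that the class has a small separator set. Banihashem and Hajiaghayi [10] recently reached $\sqrt T$, up to logarithms, for oblivious losses and i.i.d. contexts from a distribution that the learner can sample. These results use a weaker oracle than (1) and do not assume a Lipschitz parametrization, so ours do not subsume them.

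For adversarial contexts, Foster and Rakhlin [15] assume realizability and an online regression oracle. Foster and Krishnamurthy [14] give an efficient algorithm for a convex surrogate loss. Bounds in terms of $L^*$ were requested in [5], and obtained in [7] by an algorithm that enumerates the policies.

**Perturbed leaders.** Follow-the-perturbed-leader [17] was extended to nonconvex losses under full information in [6, 24, 12], and to smoothed contexts in [11]. We use the potential-function view and the Gaussian integration by parts of [2]. The role of multiplicative stability in bandit and small-loss bounds was identified in [3, 1], for finitely many arms or experts and for smooth convex losses.

Neel et al. [19] prove privacy on a discrete domain by shifting the noise toward a lifted copy of the minimizer. Our Lemma 2.2 integrates by parts in an analogous direction. For fixed $\lambda$, our potential is an averaged Moreau envelope, up to a constant. We differentiate it through its pointwise proximal map, as Cheng et al. [13] do for Wasserstein-penalized problems. They obtain stability of that map from a Polyak–Łojasiewicz condition, which is unavailable here.

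**Estimators and lower bounds.** We use implicit exploration [18], its exponential moment bound [20], and geometric resampling [21]. Discarding actions of small probability appears in [8, 5, 7]. The idea of a sequence of experts, each masked by its predecessor, is due to Hazan and Koren [16]. Our construction preserves this masking under linear and ridge perturbations.

## 2 Upper bounds with a random ridge

This section specifies the learner and states its regret bounds. The proofs for this and later sections are collected in Appendix A.

### 2.1 The perturbed-leader update

Fix a learning rate $\eta>0$ and a slack $\zeta\in[1/T,1]$, and set
$$
\Lambda:=\frac{16G^2\zeta^{1-2\alpha}}{\eta},\qquad \sigma:=\Lambda W. \tag{2}
$$
Let $b\sim N(0,\sigma^2I_d)$, and let $\lambda$ be an independent exponential variable with mean $\Lambda$. For continuous $F:\Theta\to\mathbb R$, define the perturbed leader and the potential by
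$$
\theta_F\in\arg\min_{\Theta}\,(F+r_{b,\lambda}),\qquad \Psi(F):=\mathbb E\min_\Theta\,(F+r_{b,\lambda}).
$$
Expectations in $\Psi$ and of functions of $\theta_F$ are taken over $(b,\lambda)$ only.

Suppose $\eta\le1/(8K)$ and $\delta\in(0,1)$, and put $N:=\lceil\log(2KT/\delta)/(2\eta^2)\rceil$. The learner starts from $F_0=0$. In round $t$, it draws $N$ independent copies of $\theta_{F_{t-1}}$ using the oracle, and lets $\hat p_t$ be the average of their action distributions at $x_t$. It then updates
$$
\begin{cases}
q_t(a)\propto(\hat p_t(a)-4\eta)_+,\qquad a_t\sim q_t,\\[2pt]
c_t\leftarrow \ell_t(a_t)/(q_t(a_t)+2\eta),\\[2pt]
F_t(\theta)\leftarrow F_{t-1}(\theta)+c_t\,\pi_\theta(a_t|x_t).
\end{cases} \tag{3}
$$
The normalizing constant of $q_t$ is at least $1-4K\eta\ge1/2$. Subtracting $4\eta$ pays for the sampling error and for the bias and variance of the loss estimate.

### 2.2 Assumption and stability of the action probabilities

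**Assumption 1** ($(\alpha,G)$-regularity). For some $\alpha\in[1/2,1]$ and $G>0$,
$$
|\pi_\theta(a|x)^\alpha-\pi_{\theta'}(a|x)^\alpha|\le G\|\theta-\theta'\|\qquad\text{for all }x,\ a\text{ and }\theta,\theta'\in\Theta.
$$

**Example 1** (Softmax networks). Let $\pi_\theta(a|x)\propto\exp g_a(\theta,x)$, where each logit is $G$-Lipschitz in $\theta$. The gradient of $\sqrt{\pi(a)}$ with respect to the logits has $\ell_1$ norm $\sqrt{\pi(a)}(1-\pi(a))\le1$. Hence Assumption 1 holds with $\alpha=1/2$, whatever the range of the logits. Replacing the softmax by Euclidean projection onto the simplex gives an example with $\alpha=1$.

The next three lemmas hold for every $\eta>0$. The first collects standard properties of the potential.

**Lemma 2.1.** Let $F$ and $f$ be continuous on $\Theta$. Then

i) $\theta_F$ is almost surely unique;

ii) $\Psi(F+f)\le\Psi(F)+\mathbb Ef(\theta_F)$;

iii) $\Psi(F)-\Psi(0)\le F(\theta)+\Lambda W^2$ for every $\theta\in\Theta$.

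A kink in a loss can create an atom or a gap in the law of the perturbed leader, so this law need not change by a bounded density ratio. The next lemma shows that the probability of the action being updated is nevertheless stable.

**Lemma 2.2** (Multiplicative stability). Let $F$ be continuous, and let $f:\Theta\to[0,1]$ be such that $f^\alpha$ is $G$-Lipschitz. Define $p(s):=\mathbb Ef(\theta_{F+sf})$. Then
$$
e^{-\eta|s|}\le\frac{p(s)+\zeta}{p(0)+\zeta}\le e^{\eta|s|}\qquad\text{for all }s\in\mathbb R.
$$

*Remark 2.1 (Fixed and random ridge).* The lemma fails if $\lambda$ is deterministic. Take $\Theta=\{-1,0,1\}$, $F(\theta)=-\lambda\theta^2/2$ and $f=\mathbf 1_{\{0\}}$. Then $p(-s)=\mathbb P(|b|<s)$ for $s\ge0$, so $\log(p+\zeta)$ has one-sided slope of order $1/(\sigma\zeta)$ at zero. With a random ridge and $\alpha=1/2$, the slope is at most $16G^2W/\sigma$, even for $\zeta=1/T$.

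Integrating Lemma 2.2 controls the potential in both directions.

**Lemma 2.3.** In the setting of Lemma 2.2, write $p=p(0)$. Then

i) $\Psi(F+cf)-\Psi(F)\ge\dfrac{pc}{1+\eta c}-\zeta c$ for $c\ge0$;

ii) $\Psi(F-cf)-\Psi(F)\ge-\dfrac{(p+\zeta)c}{1-\eta c}+\zeta c$ for $0\le c<1/\eta$.

### 2.3 Regret rates

**Theorem 2.4.** Under Assumption 1, against any adaptive adversary, the scheme (3) satisfies with probability at least $1-\delta$
$$
\mathrm{Reg}\le4K\eta L_T+\frac{32G^2W^2\zeta^{1-2\alpha}+2\log(2/\delta)}{\eta}+\zeta KT. \tag{4}
$$

When $\alpha=1/2$, the middle term does not involve $\zeta$, so we take $\zeta=1/T$. The learner observes its own loss and can therefore tune $\eta$ by restarting.

**Corollary 2.5** ($\alpha=1/2$, small loss). Suppose Assumption 1 holds with $\alpha=1/2$, and let $\Gamma:=32G^2W^2+2\log(2T/\delta)$. A restarted version of (3), which does not know $L^*$, satisfies with probability at least $1-\delta$
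$$
\mathrm{Reg}\le42\sqrt{K\Gamma L^*}+609K\Gamma.
$$
It makes $O(K(K+T)\log(KT/\delta))$ queries per round.

For larger $\alpha$, we take $\zeta=\eta$.

**Corollary 2.6** (General $\alpha$). Under Assumption 1, there is a learner with $O(KT\log(KT/\delta))$ queries per round that satisfies with probability at least $1-\delta$
$$
\mathrm{Reg}\le39\max\Big\{(GW)^{\frac2{2\alpha+1}}(KT)^{\frac{2\alpha}{2\alpha+1}},\ \sqrt{KT\log(2/\delta)}\Big\}.
$$

*Remark 2.2 (Dependence on $K$ and $w$).* Place a finite class $\Pi$ at the standard basis vectors. Assumption 1 then holds with $\alpha=1/2$ and $G=R=1$, and $w\le\sqrt{2\log|\Pi|}$. Corollary 2.5 recovers the EXP4 rate up to logarithms. In view of the lower bound $\Omega(\sqrt{KT\log|\Pi|/\log K})$ for bandits with expert advice [23], the factor $w\sqrt K$ cannot be improved in general by more than logarithms.

## 3 Lower bound for oracle-efficient learners

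We now show that the dependence on $G$ and $T$ in Corollary 2.6 is optimal. In this section, a *quadratic* is a function $r=r_{b,\lambda}$ with $\lambda\ge0$. We write $r[A]:=\min_Ar$ for compact $A$, and $B(s)$ for the closed ball of radius $s$ about the origin.

### 3.1 Grid sets

Let $n\ge2$, $s\in[1,2]$ and $0<h\le1/(6n^2)$. For a *key* $u\in\{0,1\}^n$, define
$$
S(s,h,u):=\big\{z\in B(s)\subset\mathbb R^n:\ z_i\in h(2\mathbb Z+u_i)\text{ for all but at most one }i\big\}.
$$
The free coordinate allows the set to contain a fine net of the boundary sphere.

**Lemma 3.1.** Let $\rho:=4nh$, and let $r=r_{b,\lambda}$ be a quadratic on $\mathbb R^n$.

i) For every key $u$, $\ r[S(s,h,u)]\le r[B(s-\rho^2)]+2\lambda\rho^2$.

ii) For a uniformly random key, $\ r[S(s,h,u)]\ge r[B(s)]+\lambda h^2/8$ with probability at least $1-(n+1)2^{-n}$.

iii) If $u$ and $u'$ differ in at least three coordinates, then $S(s,h,u)$ and $S(s',h,u')$ are at distance at least $h$, for all $s,s'\in[1,2]$.

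By i), releasing the grid constraint lowers the minimum by at most $2\lambda\rho^2$, provided the ball shrinks by $\rho^2$. This holds however large $b$ is, and it can be repeated $\rho^{-2}$ times. By ii), imposing a grid with an unknown key raises the minimum.

### 3.2 A shielded sequence of sets

We combine these two operations at several scales, in the manner of a counter. Fix integers $m,M\ge2$ and $n\ge3\lceil\log_2(2M)\rceil$, and put
$$
J:=\lceil\log_mM\rceil,\qquad h_k:=(24n^2\sqrt m)^{-k},\qquad \rho_k:=4nh_k\qquad(1\le k\le J+1).
$$
These scales satisfy
$$
h_k\le\frac1{6n^2},\qquad m^{k-1}\rho_k^2\le1,\qquad \sum_{k<k'\le J+1}2m\rho_{k'}^2\le\frac{h_k^2}{9n^2}\le\frac{h_k^2}{16}. \tag{5}
$$
Write each $j\in\{0,\dots,M-1\}$ in base $m$ with digits $j_1,\dots,j_J$, most significant first. Let $u_1,\dots,u_{M-1}\in\{0,1\}^n$ be independent uniform keys.

There is one block $\mathbb R^n$ for each pair $(k,i)$ with $1\le k\le J$ and $1\le i\le m-1$. We call $k$ its level. At index $j$, the block has radius $s=2-\lfloor j/m^{J-k+1}\rfloor\rho_k^2$ and is in one of two states.

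- If $j_k<i$, it is *open* and carries the set $B(s)$.
- If $j_k\ge i$, it is *closed* and carries $S(s,h_k,u_l)$, where $l\le j$ is the index at which it last became closed.

Let $P_j$ be the product of these sets. Choose fixed words $v_{j,y}\in\{0,1\}^n$, for $0\le j<M$ and $y\in\{1,2\}$, at pairwise Hamming distance at least three. Threefold repetition of binary labels gives such words. Define
$$
A_{j,y}:=P_j\times S\big(2-j\rho_{J+1}^2,\ h_{J+1},\ v_{j,y}\big).
$$
By (5), all radii lie in $[1,2]$. The sets $A_{j,y}$ therefore lie in $B(2\sqrt{Jm})\subset\mathbb R^d$, where $d=(J(m-1)+1)n$.

**Lemma 3.2** (Shielding).

i) Distinct sets $A_{j,y}$ are at distance at least $h_{J+1}$.

ii) Fix $j$, the keys $u_1,\dots,u_j$, and a quadratic $r=r_{b,\lambda}$ on $\mathbb R^d$. With probability at least $1-M(n+1)2^{-n}$ over the remaining keys,
$$
r[A_{j',y'}]\ge r[A_{j,y}]+\lambda h_J^2/16\qquad\text{for all }j'>j\text{ and all }y,y'.
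$$

### 3.3 Optimality of the regret rates

We place a family of policies near each $A_{j,y}$. On the $j$-th context, the families with index $j$ recommend opposite actions, and all later families recommend the correct one. Lemma 3.2 prevents the learner from finding the later families.

**Theorem 3.3** (Oracle lower bound). There is a sequence $\varepsilon_T\to0$ with the following property. For all sufficiently large $T$, all $\alpha\in[1/2,1]$ and all $G\in[1,\sqrt T]$, there is $d\le T^{\varepsilon_T}$ such that the following holds with $K=3$ and $\Theta$ the unit ball of $\mathbb R^d$.

For every randomized learner that makes at most $T^{\log T}$ queries, there exist a policy class satisfying Assumption 1, an adaptive adversary, a way of breaking ties in (1), and a fixed $\theta^*\in\Theta$, such that
$$
\mathbb E\,[L_T-L_T(\theta^*)]\ge T^{-\varepsilon_T}\,G^{\frac2{2\alpha+1}}\,T^{\frac{2\alpha}{2\alpha+1}}.
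$$

On these instances $W=T^{o(1)}$, so Corollary 2.6 matches the bound up to a factor $T^{o(1)}$. With unlimited queries, EXP4 on a net has expected regret $O(\sqrt{dT\log(GT)})=T^{1/2+o(1)}$ against every fixed policy. Oracle efficiency thus costs a power of $T$ for every $\alpha>1/2$. At $\alpha=1/2$, it replaces a logarithmic dependence on $G$ by a linear one.

## 4 Algorithm with few oracle calls

The scheme (3) spends its queries on estimating the action probabilities. For a bound in expectation, geometric resampling [21] avoids this cost.

In round $t$, draw one perturbed leader $\theta_{F_{t-1}}$ and play an action $a_t$ from its policy at $x_t$. Repeat this two-step draw independently, without playing, until $a_t$ appears again. If this takes $N_t$ repetitions, set $c_t=N_t\ell_t(a_t)$ and update $F_t$ as in (3).

**Theorem 4.1.** Suppose Assumption 1 holds with $\alpha=1/2$. Take $\zeta=1/T$ and $\eta=GW\sqrt{8/(KT)}$ in (2). This learner makes at most $K+1$ oracle calls per round in expectation. Against any adaptive adversary and for every fixed $\theta\in\Theta$,
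$$
\mathbb E\,[L_T-L_T(\theta)]\le12\,GW\sqrt{KT}+K.
$$

## 5 Discussion

For differentiable policies, Assumption 1 with $\alpha=1/2$ amounts to a bound on $\|\nabla\pi\|^2/\pi$, the contribution of one action to the Fisher information. It requires rare actions to have slowly varying probabilities. Theorem 3.3 shows what goes wrong otherwise: policies that use an action rarely can be packed closely enough to hide from the oracle.

Three questions remain. First, the lower bound uses the adaptivity of the adversary, and we do not know the optimal exponent for oblivious adversaries when $\alpha>1/2$. Second, the lower bound covers the purely linear oracle of [6, 24], but our $\sqrt T$ learner needs the ridge term unless $\Theta$ lies on a sphere about the origin. Third, we have assumed exact minimization in (1). It would be useful to know how much optimization error the same rates tolerate.

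## Appendix A Proofs

### A.1 Auxiliary lemma

**Lemma A.1.**

i) The variable $Y:=\max_{\theta\in\Theta}\langle\theta,b\rangle/\sigma$ satisfies $\mathbb E(Y-W)_+\le W\zeta/4$.

ii) Let $f$ be as in Lemma 2.2, and put $g:=f+\zeta/2$ and $\bar G^2:=G^2\zeta^{1-2\alpha}$. Then
$$
(f(\theta)-f(\theta'))^2\le4\bar G^2\|\theta-\theta'\|^2\,(g(\theta)+g(\theta')).
$$

*Proof of Lemma A.1.* i) The variable $Y$ is an $R$-Lipschitz function of a standard Gaussian vector and has mean $w\ge0$. Gaussian concentration gives $\mathbb P(Y>w+v)\le e^{-v^2/(2R^2)}$ for $v\ge0$. With $v_0=R\sqrt{2\log(4T)}\ge R$,
$$
\mathbb E(Y-W)_+\le\int_{v_0}^\infty e^{-v^2/(2R^2)}dv\le\frac{R^2}{v_0}\cdot\frac1{4T}\le\frac{W\zeta}4.
$$

ii) Let $\mu=\max\{f(\theta),f(\theta')\}$. The mean value theorem for $v\mapsto v^{1/\alpha}$ gives
$$
|f(\theta)-f(\theta')|\le\alpha^{-1}\mu^{1-\alpha}G\|\theta-\theta'\|.
$$
Square this, and use $\alpha^{-1}\le2$, $\ \mu^{2-2\alpha}\le\zeta^{1-2\alpha}(\mu+\zeta)$ and $\mu+\zeta\le g(\theta)+g(\theta')$. ∎

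### A.2 Proofs in Section 2

*Proof of Lemma 2.1.* i) For fixed $\lambda$, the function $b\mapsto-\min_\Theta(F+r_{b,\lambda})$ is finite and convex, and every minimizer is a subgradient of it. A finite convex function is differentiable almost everywhere, and $b$ has a density.

ii) Evaluate $F+f+r_{b,\lambda}$ at $\theta_F$ and take expectations.

iii) Evaluation at $\theta$ gives $\Psi(F)\le F(\theta)+\Lambda R^2/2$. Since $\lambda\ge0$, we also have $\Psi(0)\ge-\sigma w=-\Lambda Ww$. Finally, $W\ge w+R$ implies $Ww+R^2/2\le W^2$. ∎

*Proof of Lemma 2.2.* We replace the minimizer by a Gibbs distribution, prove a differential inequality uniformly in the temperature, and pass to the limit.

• *Gibbs approximation.* Let $(\theta_i)_{i\ge1}$ be a dense sequence in $\Theta$, with repetitions allowed. Write $f_i=f(\theta_i)$ and $g_i=f_i+\zeta/2$. For $\tau>0$, define a probability vector $\nu=\nu(s,b,\lambda)$ and a function $p_\tau$ by
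$$
\nu_i\propto2^{-i}\exp\big(-\tau(F+sf+r_{b,\lambda})(\theta_i)\big),\qquad p_\tau(s):=\mathbb E\sum_i\nu_if_i.
$$
For fixed $\tau$, the first derivatives of $\nu_i$ in $(s,b,\lambda)$ are bounded by a constant times $\nu_i$. This justifies the differentiations and integrations by parts below. By Lemma A.1 ii) and symmetry,
$$
|p_\tau'(s)|=\frac\tau2\,\mathbb E\sum_{i,j}\nu_i\nu_j(f_i-f_j)^2\le4\bar G^2\sum_ig_i\,\mathbb E\Big[\tau\nu_i\sum_j\nu_j\|\theta_j-\theta_i\|^2\Big]. \tag{6}
$$

• *Integration by parts.* For each $i$, consider the derivative $D_i:=\langle\theta_i,\nabla_b\rangle+\partial_\lambda$, whose direction is constant. We have
$$
D_i\,r_{b,\lambda}(\theta_j)=\tfrac12\|\theta_j-\theta_i\|^2-\tfrac12\|\theta_i\|^2,
$$
and therefore
$$
D_i\nu_i=\frac\tau2\,\nu_i\sum_j\nu_j\|\theta_j-\theta_i\|^2. \tag{7}
$$
Integration by parts against the Gaussian and exponential densities gives
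$$
\mathbb E\langle\theta_i,\nabla_b\nu_i\rangle=\frac{\mathbb E[\nu_i\langle\theta_i,b\rangle]}{\sigma^2}\le\frac{\mathbb E[\nu_iY]}\sigma,\qquad
\mathbb E\,\partial_\lambda\nu_i=\frac{\mathbb E\nu_i-\mathbb E\,\nu_i(s,b,0)}\Lambda\le\frac{\mathbb E\nu_i}\Lambda.
$$
Put $\bar g:=\sum_i\nu_ig_i\in[0,2]$, so that $\mathbb E\bar g=p_\tau(s)+\zeta/2$. By Lemma A.1 i),
$$
\mathbb E[\bar gY]\le W\,\mathbb E\bar g+2\,\mathbb E(Y-W)_+\le W(p_\tau(s)+\zeta).
$$
Combining these estimates with (6), (7) and (2) yields
$$
|p_\tau'(s)|\le8\bar G^2\Big(\frac{\mathbb E[\bar gY]}\sigma+\frac{\mathbb E\bar g}\Lambda\Big)\le\frac{16\bar G^2}\Lambda\,(p_\tau(s)+\zeta)=\eta\,(p_\tau(s)+\zeta).
$$
Hence $\log(p_\tau+\zeta)$ is $\eta$-Lipschitz.

• *The limit.* Fix $s$. Almost surely, the continuous function $F+sf+r_{b,\lambda}$ has a unique minimizer. Outside any neighborhood of that point, it exceeds its minimum by a positive amount, and some $\theta_i$ exceeds the minimum by less than half of that amount. Thus $\nu$ concentrates at the minimizer as $\tau\to\infty$. Bounded convergence gives $p_\tau(s)\to p(s)$, so $\log(p+\zeta)$ is also $\eta$-Lipschitz. ∎

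*Proof of Lemma 2.3.* The function $s\mapsto\Psi(F+sf)$ is concave, and by Lemma 2.1 ii), $p(s)$ is a supergradient at $s$. Its increments are therefore integrals of $p(\cdot)$. Lemma 2.2 gives
$$
\int_0^cp(s)\,ds\ge(p+\zeta)\frac{1-e^{-\eta c}}\eta-\zeta c,\qquad
\int_{-c}^0p(s)\,ds\le(p+\zeta)\frac{e^{\eta c}-1}\eta-\zeta c.
$$
Now use $1-e^{-v}\ge v/(1+v)$ for $v\ge0$, and $e^v-1\le v/(1-v)$ for $0\le v<1$. ∎

*Proof of Theorem 2.4.* We apply the potential twice, once to the estimated losses and once to their error.

• *Estimated losses.* Let $p_t(a):=\mathbb E\,\pi_{\theta_{F_{t-1}}}(a|x_t)$. By Hoeffding's inequality and the choice of $N$, with probability at least $1-\delta/2$ we have $\hat p_t(a)\le p_t(a)+\eta$ for all $t$ and $a$.

Let $Z_t\in[1-4K\eta,1]$ be the normalizing constant of $q_t$. On the above event, since $q_t(a_t)>0$,
$$
p_t(a_t)\ge\hat p_t(a_t)-\eta=Z_tq_t(a_t)+3\eta\ge Z_t\,(q_t(a_t)+3\eta).
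$$
Moreover, $c_t/(1+\eta c_t)\ge\ell_t(a_t)/(q_t(a_t)+3\eta)$. Lemma 2.3 i) therefore gives
$$
\Psi(F_t)-\Psi(F_{t-1})\ge(1-4K\eta)\,\ell_t(a_t)-\zeta c_t. \tag{8}
$$

• *Estimation error.* Starting from $H_0=0$, define
$$
H_t^+(\theta):=H_{t-1}(\theta)+\langle\pi_\theta(x_t),\ell_t\rangle,\qquad H_t(\theta):=H_t^+(\theta)-c_t\,\pi_\theta(a_t|x_t).
$$
Then $F_T(\theta)+H_T(\theta)=L_T(\theta)$. Let $\bar p_t:=\mathbb E\,\pi_{\theta_{H_t^+}}(x_t)$, which is determined before $a_t$ is drawn. Lemma 2.1 ii), applied at $H_t^+$, gives
$$
\Psi(H_t^+)-\Psi(H_{t-1})\ge\langle\bar p_t,\ell_t\rangle.
$$
We have $\eta c_t\le1/2$ and $c_t/(1-\eta c_t)\le\ell_t(a_t)/(q_t(a_t)+\eta)$. Hence Lemma 2.3 ii) yields
$$
\Psi(H_t)-\Psi(H_{t-1})\ge\langle\bar p_t,\ell_t\rangle-X_t+\zeta c_t,\qquad X_t:=\frac{(\bar p_t(a_t)+\zeta)\,\ell_t(a_t)}{q_t(a_t)+\eta}. \tag{9}
$$

We control $X_t$ as in [20]. Put $\beta_a:=\eta(\bar p_t(a)+\zeta)\ell_t(a)/2\in[0,\eta]$. For $q>0$ and $\beta\in[0,\eta]$,
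$$
e^{\beta/(q+\eta)}\le e^{\beta/(q+\beta)}\le1+\beta/q.
$$
Conditionally on everything before the draw of $a_t$, it follows that
$$
\mathbb E\,e^{\eta X_t/2}\le1+\sum_a\beta_a\le\exp\Big(\frac\eta2\big(\langle\bar p_t,\ell_t\rangle+\zeta K\big)\Big).
$$
Iterating and applying Markov's inequality, we obtain with probability at least $1-\delta/2$
$$
\sum_{t=1}^T\big(X_t-\langle\bar p_t,\ell_t\rangle\big)\le\zeta KT+\frac{2\log(2/\delta)}\eta. \tag{10}
$$

• *Lyapunov function.* Let $V_t:=\Psi(F_t)+\Psi(H_t)$. The terms $\zeta c_t$ in (8) and (9) cancel. Summing and using (10), with probability at least $1-\delta$,
$$
V_T-V_0\ge(1-4K\eta)L_T-\zeta KT-\frac{2\log(2/\delta)}\eta.
$$
On the other hand, apply Lemma 2.1 iii) to $F_T$ and to $H_T$ at a minimizer of $L_T(\cdot)$. This gives $V_T-V_0\le L^*+2\Lambda W^2$. Substituting (2) proves (4). ∎

*Proof of Corollary 2.5.* Epoch $i=0,1,\dots$ runs a fresh copy of (3) with $\eta_i=2^{-i}/(8K)$, $\zeta=1/T$ and failure probability $\delta/T$. It ends when its accumulated loss reaches $64K\Gamma4^i$.

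Theorem 2.4 applies to each epoch conditionally on the past, because an adaptive adversary may set all losses to zero once the epoch has ended. There are at most $T$ epochs. Hence, with probability at least $1-\delta$, every epoch $i$ has regret against its own best policy at most
$$
4K\eta_i(64K\Gamma4^i+1)+\Gamma/\eta_i+K\le42K\Gamma2^i.
$$
Let $I$ be the last epoch. Either $I=0$ or $64K\Gamma4^{I-1}\le L_T$. Summing over the epochs gives
$$
\mathrm{Reg}\le84K\Gamma2^I\le84K\Gamma+21\sqrt{K\Gamma(L^*+\mathrm{Reg})}.
$$
If $\mathrm{Reg}>0$, split the square root and use $21\sqrt{K\Gamma\,\mathrm{Reg}}\le(\mathrm{Reg}+441K\Gamma)/2$ to obtain the claim. The query bound follows from $4^I\le\max\{1,T/(16K\Gamma)\}$ and $\Gamma\ge1$. ∎

*Proof of Corollary 2.6.* Set
$$
\eta=\max\Big\{\Big(\frac{G^2W^2}{KT}\Big)^{\frac1{2\alpha+1}},\ \sqrt{\frac{\log(2/\delta)}{KT}}\Big\}.
$$
The claimed bound equals $39KT\eta$, which exceeds $T$ if $\eta>1/(8K)$. Otherwise $\eta\ge8K\eta^2\ge1/T$, so $\zeta=\eta$ is admissible. The choice of $\eta$ gives $G^2W^2\eta^{-2\alpha}\le KT\eta$ and $\log(2/\delta)/\eta\le KT\eta$. The right side of (4) is then at most $(4+32+2+1)KT\eta$. The query bound follows from $\eta^{-2}\le KT/\log2$. ∎

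### A.3 Proofs in Section 3

*Proof of Lemma 3.1.* Write $S=S(s,h,u)$.

i) We first show that every $y\in B(s)$ is within distance $\rho$ of some $z\in S$, and that one can take $\|z\|=\|y\|$ if $\|y\|>1/2$.

Let $i$ index a coordinate of $y$ of largest absolute value. Round all other coordinates to their grids, obtaining $z'$ with $\|z'-y\|\le\sqrt n\,h\le1/2$. If $\|y\|\le1/2$, take $z=z'$. Otherwise,
$$
\big|\|z'\|^2-\|y\|^2\big|\le3\|y\|\sqrt n\,h\le\|y\|^2/n\le y_i^2.
$$
We can therefore change coordinate $i$ of $z'$, without reversing its sign, so that the norm becomes $\|y\|$. The change is at most $3\|y\|\sqrt n\,h/|y_i|\le3nh$. The resulting point $z$ lies in $S$ and satisfies $\|z-y\|\le4nh=\rho$.

Now let $s'=s-\rho^2$. If $\|b\|\le\lambda s'$, then $r$ has a global minimizer $y\in B(s')$. A point $z\in S$ within distance $\rho$ of $y$ satisfies $r(z)\le r(y)+\lambda\rho^2/2$.

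If $\|b\|>\lambda s'$, put $e=b/\|b\|$. The minimum over $B(s')$ is attained at $s'e$. Choose $z\in S$ with $\|z\|=s$ and $\|z-se\|\le\rho$. Then $\langle z,e\rangle\ge s-\rho^2/(2s)\ge s'$, and so
$$
r(z)-r(s'e)\le\frac\lambda2(s^2-s'^2)\le2\lambda\rho^2.
$$

ii) Fix a minimizer $y$ of $r$ on $B(s)$. First-order optimality gives $r(z)\ge r(y)+\frac\lambda2\|z-y\|^2$ for all $z\in B(s)$.

The two possible grids for a coordinate are at distance $h$ from each other. Thus each $y_i$ is at distance at least $h/2$ from its grid with probability at least $1/2$, independently over $i$. With probability at least $1-(n+1)2^{-n}$, this happens for two or more coordinates. In that case every $z\in S$ has $\|z-y\|\ge h/2$.

iii) Take one point from each set. Among three coordinates where the keys differ, at least one is exceptional for neither point. The two points differ by at least $h$ in that coordinate. ∎

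*Proof of Lemma 3.2.* Part i) follows from Lemma 3.1 iii), applied to the last block.

For ii), note that $r$ is a sum of quadratics on the blocks, all with the same $\lambda$. Its minimum over a product set is the sum of the blockwise minima.

Consider the step from index $l-1$ to $l$, where $l>j$. One digit, say at level $k$, increases by one, and all later digits change from $m-1$ to $0$. The blocks change as follows.

- One block at level $k$ closes, with the same radius and the new key $u_l$.
- Every block at a level $k'$ with $k<k'\le J$ opens, and its radius decreases by $\rho_{k'}^2$.
- All other factors of $P_{l-1}$ are unchanged.

By a union bound, Lemma 3.1 ii) holds for the closing block at every step $l>j$, except with probability at most $M(n+1)2^{-n}$. On this event, Lemma 3.1 i) and (5) give
$$
r[P_l]-r[P_{l-1}]\ge\lambda\Big(\frac{h_k^2}8-\sum_{k<k'\le J}2m\rho_{k'}^2\Big)\ge\lambda\Big(\frac{h_J^2}{16}+2\rho_{J+1}^2\Big),
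$$
where $r$ is restricted to the relevant blocks. Summing over the steps, the last expression is also a lower bound for $r[P_{j'}]-r[P_j]$ whenever $j'>j$.

The last factor of $A_{j',y'}$ is contained in $B(2-(j+1)\rho_{J+1}^2)$. By Lemma 3.1 i), its minimum is at least the minimum over the last factor of $A_{j,y}$, minus $2\lambda\rho_{J+1}^2$. Adding the two estimates proves ii). ∎

*Proof of Theorem 3.3.* We construct a random instance and bound the regret on average over it.

• *Parameters.* Let $X:=(G^2T^{2\alpha})^{1/(2\alpha+1)}$, which lies in $[\sqrt T,T]$. Take $n=\lceil\log^3T\rceil$ and $m=\lceil e^{\sqrt{\log T}}\rceil$ in Section 3.2. For $2\le M\le T$, put
$$
R_0:=2\sqrt{Jm}+1,\qquad \epsilon:=h_{J+1}/2.
$$
Since $J\le\sqrt{\log T}+1$ and $m^{J+1}\le m^2M$,
$$
(R_0/\epsilon)^2=4R_0^2(576n^4m)^{J+1}\le E_TM,
$$
where $1\le E_T=\exp\big(O(\sqrt{\log T}\,\log\log T)\big)$ depends only on $T$. Choose
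$$
M:=\lfloor X/(4E_T)\rfloor,\qquad \kappa:=1/\lfloor T/M\rfloor.
$$
For large $T$, we have $2\le M\le T/4$ and $\kappa\le2M/T\le1/2$. Moreover,
$$
(R_0\kappa^\alpha/\epsilon)^2\le4E_TM^{2\alpha+1}T^{-2\alpha}\le G^2. \tag{11}
$$
The dimension satisfies $d\le Jmn=T^{o(1)}$. We work on $B(R_0)$. Rescaling to the unit ball multiplies Lipschitz constants by $R_0$ and preserves the family of queries (1).

• *The policy class.* The actions are $0,1,2$, and the contexts are the integers $0,\dots,M-1$. Draw $y_0,\dots,y_{M-1}$ independently and uniformly from $\{1,2\}$, independently of the keys.

Call the open $\epsilon$-neighborhood of $A_{j,y}$ a *bump of index $j$*. The bumps lie in $B(R_0)$, and they are disjoint by Lemma 3.2 i). For $\theta$ in the bump around $A_{j,y}$, put
$$
\phi(\theta):=\kappa\big(1-\operatorname{dist}(\theta,A_{j,y})/\epsilon\big)^{1/\alpha}.
$$
On a context $i<j$, this policy plays $y_i$ with probability $\phi(\theta)$. On context $j$, it plays $y$ with probability $\phi(\theta)$. In all remaining cases it plays $0$. Policies outside the bumps always play $0$.

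For $a\in\{1,2\}$, the function $\pi_\theta(a|i)^\alpha$ is a maximum of functions of the form $\kappa^\alpha(1-\operatorname{dist}(\theta,A_{j,y})/\epsilon)_+$. It is therefore $(\kappa^\alpha/\epsilon)$-Lipschitz. The same holds for $(1-\pi_\theta(0|i))^\alpha$. The map $v^\alpha\mapsto(1-v)^\alpha$ has slope of magnitude $(v/(1-v))^{1-\alpha}\le1$ for $v\le1/2$, so $\pi_\theta(0|i)^\alpha$ is also $(\kappa^\alpha/\epsilon)$-Lipschitz. By (11), the rescaled class satisfies Assumption 1.

Fix $\theta^*\in A_{M-1,y_{M-1}}$. On every context $j$, it plays $y_j$ with probability $\kappa$.

• *The adversary.* In phase $j=0,\dots,M-1$, the adversary repeatedly shows context $j$, with losses
$$
\ell(0)=1/4,\qquad \ell(y_j)=0,\qquad \ell(3-y_j)=1.
$$
The phase ends as soon as the learner plays a nonzero action, or after $1/\kappa$ rounds. All phases fit within $T$ rounds, and any remaining rounds have zero losses. During the phases, $\theta^*$ loses $(1-\kappa)/4$ per round.

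• *An ideal game.* Let the *$j$-truncated class* be obtained by making all policies in bumps of index greater than $j$ always play $0$. On the contexts $0,\dots,j$, this class depends only on $u_1,\dots,u_j$ and $y_0,\dots,y_{j-1}$.

In the ideal game, queries made in phase $j$ are answered from the $j$-truncated class, with ties broken lexicographically. Queries after the last phase are answered from the full class. We may assume that the learner stops querying after $Q=T^{\log T}$ queries, whatever the answers.

In this game, the decision to play a nonzero action in phase $j$, and the choice of that action, are independent of $y_j$. If the learner plays none, its regret in the phase is $(1/\kappa)(\kappa/4)=1/4$. If it plays one, that action has conditional expected loss $1/2$. The comparator loses at most $1/4$ in that round, and earlier rounds contribute nonnegative regret. Thus the expected regret against $\theta^*$ in the ideal game is at least $M/4$.

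• *The ideal answers are valid.* A query made in phase $j$ of the ideal game, together with its answer, is independent of the keys $u_l$ with $l>j$. Let $\hat\theta$ be the point evaluated or returned. Apply Lemma 3.2 ii) to $r_{\hat\theta,1}=\frac12\|\cdot-\hat\theta\|^2-\frac12\|\hat\theta\|^2$. Except with probability $M(n+1)2^{-n}$,
$$
\operatorname{dist}(\hat\theta,A_{j',y'})\ge h_J/\sqrt8>\epsilon\qquad\text{for all }j'>j\text{ and all }y'.
$$
The full and truncated classes then agree at $\hat\theta$. This settles evaluation queries.

For an oracle query with quadratic $r$, apply Lemma 3.2 ii) also to $r$. We claim that the full objective is then everywhere at least the minimum of the truncated objective, so that $\hat\theta$ minimizes the full objective.

The two objectives agree outside the bumps of index greater than $j$. Take $\theta$ in such a bump, at distance $e<\epsilon$ from $A_{j',y'}$. Let $\mathbf c_i$ be the total cost vector submitted for context $i\le j$. The full objective at $\theta$ is
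$$
C_0+C_1\phi(\theta)+r(\theta),\qquad C_0:=\sum_{i\le j}\mathbf c_i(0),\qquad C_1:=\sum_{i\le j}\big(\mathbf c_i(y_i)-\mathbf c_i(0)\big).
$$
If $C_1\ge0$, this is at least $C_0+r(\theta)$, the truncated objective at $\theta$.

Suppose $C_1<0$. The minimum of $r$ over the closed $e$-neighborhood of a compact set $A$ is a nondecreasing function of $r[A]$. Indeed, for $\lambda=0$ it equals $r[A]-e\|b\|$. For $\lambda>0$ it equals $\frac\lambda2(\operatorname{dist}(b/\lambda,A)-e)_+^2$ plus a constant.

Since $r[A_{j,y_j}]\le r[A_{j',y'}]$, there is a point $\theta'$ within distance $e$ of $A_{j,y_j}$ with $r(\theta')\le r(\theta)$. It satisfies $\phi(\theta')\ge\phi(\theta)$. Its truncated objective is $C_0+C_1\phi(\theta')+r(\theta')$, which is at most the full objective at $\theta$. This proves the claim.

• *Conclusion.* Let the true oracle return the ideal answer whenever that answer is a minimizer of the full objective, and any minimizer otherwise. The true and ideal games then coincide, except with probability at most $2QM(n+1)2^{-n}$. Regret lies in $[-T,T]$ in both games. Since $n\ge\log^3T$ and $Q=e^{\log^2T}$, for large $T$ we obtain
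$$
\mathbb E\,[L_T-L_T(\theta^*)]\ge\frac M4-4TQM(n+1)2^{-n}\ge\frac M5\ge\frac X{40E_T}.
$$
Some realization of the keys and of $(y_j)$ attains at least this average. Both $40E_T$ and $d$ are $T^{o(1)}$, uniformly in $\alpha$ and $G$, which proves the theorem. ∎

### A.4 Proofs in Section 4

*Proof of Theorem 4.1.* Condition on the past and on $(x_t,\ell_t)$. Then $a_t\sim p_t$, where $p_t=\mathbb E\,\pi_{\theta_{F_{t-1}}}(x_t)$. Given $a_t=a$, the variable $N_t$ is geometric, with mean $1/p_t(a)$ and second moment at most $2/p_t(a)^2$. Summing over the actions with $p_t(a)>0$ gives $\mathbb EN_t\le K$, which proves the bound on oracle calls. It also gives
$$
\mathbb E[p_t(a_t)c_t]=\mathbb E\,\ell_t(a_t),\qquad \mathbb E[p_t(a_t)c_t^2]\le2K,\qquad \mathbb Ec_t\le K,\qquad \mathbb E[c_t\pi_\theta(a_t|x_t)]\le\langle\pi_\theta(x_t),\ell_t\rangle.
$$
By Lemma 2.3 i),
$$
\Psi(F_t)-\Psi(F_{t-1})\ge p_t(a_t)c_t-\eta\,p_t(a_t)c_t^2-\zeta c_t.
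$$
Take expectations, sum over $t$, and apply Lemma 2.1 iii) at $\theta$. We obtain
$$
\mathbb E\,[L_T-L_T(\theta)]\le\frac{16G^2W^2}\eta+2\eta KT+\zeta KT=8\sqrt2\,GW\sqrt{KT}+K.\qquad∎
$$
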